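\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}
\begin{document}
\title{How Many Equations Does a Convex Solution Set of an Overdetermined Interval Linear System Need in Order to Leave One Orthant?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convex solution sets of interval systems beyond one orthant}
\institute{}
\maketitle

\begin{abstract}
The solution set of an interval system of linear algebraic equations is convex whenever it lies in one orthant. We determine how far convexity can extend beyond this case. The systems considered have $m$ equations, $n\geqslant2$ unknowns, an entrywise positive radius matrix, and a bounded solution set with nonempty interior.
For $m<2n-2$ such a set is convex if and only if it lies in one closed orthant, and this threshold is exact. More generally, the least number of equations for which a convex solution set can have an interior point with $q<n$ zero coordinates is exactly $2^q(n-q)$.
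For $n\geqslant5$, fewer than $2m/n$ unknowns can change sign on a convex solution set, and a construction attains $\min\{n,\lfloor 2m/n\rfloor-5\}$.
Without convexity, a solution set whose interior meets $N$ orthants is not a union of fewer than $N(n+1-\log_2N)/(2m)$ convex sets.
A numerical example shows the threshold case for three unknowns.

\keywords{Interval systems of linear algebraic equations \and Convexity \and Significance of coefficients \and Orthant decomposition \and Lower bounds.}
\end{abstract}

\section{Introduction}

Fitting a linear model with $n$ coefficients to $m$ experiments with bounded errors leads to an interval system of linear algebraic equations (ISLAE)
\begin{equation}
\label{sys}
Ax=b,\quad A_c-A_r\leqslant A\leqslant A_c+A_r,\quad b_c-b_r\leqslant b\leqslant b_c+b_r .
\end{equation}
Here $A_c\in\R^{m\times n}$ and $b_c\in\R^m$ are the midpoints of the data, and $A_r=(a^r_{ij})\geqslant0$ and $b_r=(b^r_i)\geqslant0$ are their radii. Inequalities and absolute values are entrywise. The \emph{joined} (or united) \emph{solution set} $\X$ consists of all $x\in\R^n$ that satisfy \eqref{sys} for some $A$ and $b$. It has the following description.

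\begin{theorem}[Oettli and Prager \cite{OP}]
\begin{equation}
\label{op}
\X=\{x:\ |A_cx-b_c|\leqslant A_r|x|+b_r\}.
\end{equation}
\end{theorem}

Thus the part of $\X$ in each closed orthant is a convex polyhedron. Exact methods work through these parts one at a time \cite{Jansson,HH}, and deciding whether $\X$ is nonempty is NP-hard (see \cite{HHC}).

Erokhin, Kakaev, Kadochnikov and Sotnikov \cite{EKKS} give conditions, stated through singular values and least squares solutions, under which $\X$ lies strictly inside one orthant. They draw two conclusions from this. The set $\X$ is a convex polyhedron, so linear programming applies to it. Also, every coefficient of the model is \emph{significant}, in the sense that its sign does not change on $\X$. Accordingly, we call $x_j$ \emph{insignificant} if it takes both positive and negative values on $\X$.

One may hope to improve such conditions by keeping the first conclusion and giving up the second, or by allowing a few convex pieces. If $A_r=0$ there is no obstacle: $\X$ is always convex, and $n$ equations suffice for it to meet all $2^n$ orthants. We find the limits of such an improvement when $A_r>0$ and $\X$ is bounded with nonempty interior. Under these assumptions the number of equations that a convex $\X$ requires is as follows.

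\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Property of the convex set $\X$ & Necessary & Attained with\\
\hline
some coefficient is insignificant ($n\geqslant2$) & $m\geqslant2n-2$ & $m=2n-2$\\
an interior point has $q<n$ zero coordinates & $m\geqslant2^q(n-q)$ & $m=2^q(n-q)$\\
$k$ coefficients are insignificant ($n\geqslant5$) & $m>kn/2$ & $m\leqslant(k+5)n/2$\\
\hline
\end{tabular}
\end{center}

So coefficients that are insignificant one at a time cost about $n/2$ equations each, while the cost of coefficients that vanish together at an interior point is exponential. Under the same assumptions, but without convexity, we show that $\X$ requires at least $N/(2m)$ convex pieces if its interior meets $N$ orthants.

The closest earlier work concerns square systems in which every admissible matrix $A$ is nonsingular. Rohn \cite{Rohn} characterized nonconvexity of $\X$ for these systems through the signs of their $2^n$ extremal solutions, and Tanaka \cite{Tanaka} also gave a convexity criterion for them. We claim no novelty for the relation between convexity and one orthant in that case. The observation behind Rohn's criterion is that, on a convex set of solutions, one side of an equation cannot be tight at two points with opposite signs in an uncertain coordinate. It is our starting point (Lemma~\ref{Lzero}). A related condition for absolute value inequalities appears in the work of Hlad\'ik and Hartman \cite{HlHa}. We know of no earlier bounds of the above kind for overdetermined systems, or of matching examples.

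\section{Spade-work}

Throughout, $n\geqslant2$. In this section $\X$ is bounded and $\Int\X\ne\emptyset$. Each equation has two \emph{slacks}
\[
f_i^\pm(x)=\sum_{j=1}^na^r_{ij}|x_j|+b^r_i\pm(A_cx-b_c)_i .
\]
These are convex functions, and $\X$ is the set on which all $2m$ of them are nonnegative. A slack is \emph{essential} if it is negative somewhere in $\R^n$. A point of $\X$ at which all essential slacks are positive is an interior point. Hence some essential slack vanishes at each point of the boundary $\partial\X$.

To allow for exactly known columns, such as the intercept of a model, fix a set $J\subseteq\{1,\dots,n\}$ with
\begin{equation}
\label{pos}
a^r_{ij}>0\quad\text{for all } i=1,\dots,m \text{ and } j\in J .
\end{equation}
For $s\in\{\pm1\}^J$ we use the following notation:
\begin{gather*}
H_j=\{x:\ x_j=0\},\qquad O_s=\{x:\ s_jx_j>0\text{ for all }j\in J\},\\
S=\{s:\ O_s\cap\Int\X\ne\emptyset\},\qquad N=|S|,\\
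s^{(j)}\text{ is } s \text{ with the sign } s_j \text{ reversed},\qquad
D(s)=\{j\in J:\ s^{(j)}\in S\},\\
Z(f,K)=\{x\in K:\ f(x)=0\}.
\end{gather*}
The closure of $O_s$ is $\bar O_s$. If $J=\{1,\dots,n\}$, then $N$ is the number of orthants met by the interior of $\X$. For a set $T$ of vertices of a cube, $e(T)$ is the number of edges of the cube with both ends in $T$. In particular, $\sum_{s\in S}|D(s)|=2e(S)$.

We shall use the standard fact that an open convex set in $\R^n$ remains connected after the removal of finitely many affine subspaces of dimension at most $n-2$.

\begin{lemma}
\label{Lzero}
Let $K\subseteq\X$ be convex and let $f$ be an essential slack. Then $Z(f,K)$ is convex, has dimension at most $n-1$, and lies in one of the sets $\bar O_s$.
\end{lemma}
\begin{proof}
For $x,y\in Z(f,K)$ and $0<\lambda<1$ we have
\[
0\leqslant f(\lambda x+(1-\lambda)y)\leqslant\lambda f(x)+(1-\lambda)f(y)=0 .
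\]
This proves convexity. If $x_jy_j<0$ for some $j\in J$, then \eqref{pos} would make the second inequality strict. So no coordinate in $J$ takes both signs on $Z(f,K)$.

Finally, take a point $p$ with $f(p)<0$. If $f(x)=0$, then $f<0$ on the segment $(x,p]$, and so $x\notin\Int\X$. Hence the convex set $Z(f,K)\subseteq\X$ has no interior points. \qed
\end{proof}

For $f$ and $K$ as in Lemma~\ref{Lzero}, we say that the pair $(f,K)$ \emph{serves} $s\in S$ if
\[
\dim\bigl(Z(f,K)\cap\bar O_s\bigr)=n-1
\quad\text{and}\quad
Z(f,K)\not\subseteq H_j\ \text{ for all } j\in D(s).
\]

\begin{lemma}
\label{Lone}
A pair $(f,K)$ serves at most one element of $S$.
\end{lemma}
\begin{proof}
Put $Z=Z(f,K)$. We may assume that $\dim Z=n-1$. Choose $\tau$ with $Z\subseteq\bar O_\tau$. If $s$ is served and $s_j\ne\tau_j$, then $Z\cap\bar O_s\subseteq H_j$, so the affine hull of $Z$ is $H_j$. This can hold for only one $j$. Hence, if two elements of $S$ are served, they are $\tau$ and $\tau^{(j)}$, and $Z\subseteq H_j$. But then $j\in D(\tau)$, so $\tau$ is not served. \qed
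\end{proof}

\begin{lemma}
\label{Lmany}
Let $\X=K_1\cup\dots\cup K_t$ with convex sets $K_l$. Then each $s\in S$ is served by at least $n+1-|D(s)|$ pairs $(f,K_l)$.
\end{lemma}
\begin{proof}
The set $U=O_s\cap\Int\X$ is nonempty, open and bounded. Let $p\in\partial U$. Then $p\in\X\cap\bar O_s$.

If $p\in\Int\X$, then $p_j=0$ for some $j\in J$. Every neighbourhood of $p$ meets $O_{s^{(j)}}$, so $j\in D(s)$. If $p\in\partial\X$, then $p\in Z(f,K_l)\cap\bar O_s$ for some essential $f$ and some $l$. Unless this pair serves $s$, that set has dimension at most $n-2$ or lies in some $H_j$ with $j\in D(s)$.

Suppose that the lemma fails for $s$. Then $\partial U$ is covered by at most $n$ hyperplanes and a finite union $E$ of affine subspaces of dimension at most $n-2$. Take a point of $U$ outside all these sets, and let $C$ be the open cell cut out by the hyperplanes that contains it. A nonempty intersection of at most $n$ open half-spaces in $\R^n$ is unbounded. Hence $C\setminus E$ is unbounded and connected. It meets $U$ and misses $\partial U$, so it lies in $U$. This contradicts the boundedness of $U$. \qed
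\end{proof}

We need the edge-isoperimetric inequality for the cube, and a consequence of it for connected sets.

\begin{theorem}[\cite{Harper,Hart}]
\label{Tiso}
Every nonempty set $T\subseteq\{\pm1\}^k$ satisfies $2e(T)\leqslant|T|\log_2|T|$.
\end{theorem}

\begin{lemma}
\label{Lcube}
Let a nonempty set $T\subseteq\{\pm1\}^k$ induce a connected subgraph of the cube. Suppose that each of the $k$ coordinates takes both values on $T$ and that $|T|\leqslant2^{n-1}$. Then
\[
(n+1)|T|-2e(T)\geqslant(k+1)(n-1)+2 .
\]
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ both sides equal $n+1$. For $k\geqslant1$, split $T$ according to its last coordinate and delete that coordinate. This gives sets $T_+,T_-\subseteq\{\pm1\}^{k-1}$. Their union $T'$ satisfies the hypotheses with $k-1$ in place of $k$. Put $c=|T_+\cap T_-|$. Connectedness gives $c\geqslant1$, and $c\leqslant|T|/2\leqslant2^{n-2}$. We have $|T|=|T'|+c$ and
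\[
e(T)=e(T_+)+e(T_-)+c\leqslant e(T')+e(T_+\cap T_-)+c .
\]
By Theorem~\ref{Tiso}, passing from $T'$ to $T$ increases the left side of the claim by at least $c(n-1-\log_2c)$. This function of $c$ is concave, so on $[1,2^{n-2}]$ it is at least $\min\{n-1,2^{n-2}\}=n-1$. \qed
\end{proof}

\section{Main result}

\begin{theorem}
\label{Tmain}
Let $n\geqslant2$, let $\X$ be bounded with nonempty interior, and let $J$ satisfy \eqref{pos}.
\begin{enumerate}
\item If $\X$ is a union of $t$ convex sets, then
\begin{equation}
\label{B1}
2mt\geqslant N(n+1-\log_2N).
\end{equation}
\item Suppose in addition that $A_r>0$ or $b_r>0$. If $\X$ is convex and $q\leqslant n-1$ coordinates with indices in $J$ vanish at one interior point of $\X$, then
\begin{equation}
\label{B2}
m\geqslant2^q(n-q).
\end{equation}
\item If $\X$ is convex and $k$ coefficients with indices in $J$ are insignificant, then
\begin{equation}
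\label{B3}
2m\geqslant\min\{2^n,\ (k+1)(n-1)+2\}.
\end{equation}
In particular, $k<2m/n$ when $n\geqslant5$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item
There are at most $2mt$ pairs $(f,K_l)$. Lemmas~\ref{Lone} and~\ref{Lmany} give
\begin{equation}
\label{count}
2mt\geqslant\sum_{s\in S}\bigl(n+1-|D(s)|\bigr)=(n+1)N-2e(S),
\end{equation}
and Theorem~\ref{Tiso} gives \eqref{B1}.

\item
Condition \eqref{pos} passes to subsets, so we may assume that $J$ consists of the $q$ given indices. Then $S=\{\pm1\}^J$ and $D(s)=J$ for all $s$. The set $\X$ is convex and is a finite union of polytopes, so it is a polytope. Its section
\[
Q=\{x\in\X:\ x_j=0\text{ for all }j\in J\}
\]
has dimension $n-q\geqslant1$, and therefore has a vertex $v\ne0$. We count the slacks that vanish at $v$.

Fix $s$. The set $Q$ is a face of the $n$-dimensional polytope $\X\cap\bar O_s$, so $v$ is a vertex of this polytope and lies on at least $n$ of its facets. At least $n-q$ of these facets lie in no $H_j$ with $j\in J$. Let $F$ be such a facet. Its relative interior lies in $O_s$, so $F\subseteq\partial\X$. Hence $F$ is covered by the closed convex sets $Z(f,\X)\cap F$ with $f$ essential. Those of dimension $n-1$ cover a dense subset of $F$, and therefore all of $F$. One of them contains $v$.

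For the corresponding slack $f$ we have $f(v)=0$, the pair $(f,\X)$ serves $s$, and $Z(f,\X)$ spans the same hyperplane as $F$. Different facets $F$ for the same $s$ therefore give different slacks. By Lemma~\ref{Lone}, different $s$ also give different slacks. So at least $2^q(n-q)$ slacks vanish at $v$. No two of them belong to the same equation, since
\[
f_i^+(v)+f_i^-(v)=2(A_r|v|+b_r)_i>0 .
\]
This proves \eqref{B2}.

\item
We may assume that $J$ consists of the $k$ given indices. The interior of $\X$ is dense in $\X$, so each coordinate takes both values on $S$.

Remove from $\Int\X$ all subspaces $H_i\cap H_j$ with distinct $i,j\in J$. The remaining set is connected and is covered by the sets $\bar O_s$, $s\in S$, each of which meets it. Two of them can share a point of the remaining set only if their sign vectors are adjacent. Hence $S$ induces a connected subgraph of the cube.

If $N\leqslant2^{n-1}$, then \eqref{B3} follows from \eqref{count} with $t=1$ and Lemma~\ref{Lcube}. Otherwise $2^{n-1}<N\leqslant2^n$. The right side of \eqref{B1} is concave in $N$ and equals $2^n$ at both ends of this interval, so $2m\geqslant2^n$.

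For $n\geqslant5$ we have $kn<(k+1)(n-1)+2\leqslant n^2+1\leqslant2^n$, which gives the last assertion. \qed
\end{enumerate}
\end{proof}

\section{Systems that attain the bounds and the largest number of insignificant coefficients}

The number $(k+1)(n-1)+2$ in \eqref{B3} is the number of facets of a simplex with $k$ further simplices stacked on it. This is the extremal shape in Barnette's lower bound theorem \cite{Barnette}, and it suggests attaching $k$ flat caps to a polytope, one across each of $k$ coordinate hyperplanes.

Using one equation for each facet would cost about $kn$ equations. To reach $kn/2$, almost every equation must supply two facets, one with each slack. The two slacks share their radii, so the facets cannot be paired arbitrarily. The second construction below provides a suitable pairing.

\begin{theorem}
\label{Tex}
Let $n\geqslant2$. There are systems with $A_r>0$ whose solution sets are bounded, have nonempty interior, and have the following properties.
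\begin{enumerate}
\item For any integers $0\leqslant q\leqslant n-1$ and $0\leqslant p\leqslant n-q$: the number of equations is $m=2^q(n-q+p)$, the set $\X$ is a union of $2^p$ convex sets, its interior meets exactly $2^{p+q}$ orthants, and some interior point has $q$ zero coordinates.
\item For any integer $2\leqslant k\leqslant n$: the number of equations is $m\leqslant(k+5)n/2$, the set $\X$ is convex, and exactly $k$ coefficients are insignificant.
\end{enumerate}
In item 1 with $p=0$, and in item 2, one can also have $\operatorname{rank}A_c=n$ and make the ratio of singular values $\sigma_{\max}(A_r)/\sigma_{\min}(A_c)$ arbitrarily small.
\end{theorem}
\begin{proof}
We write each equation as a row of \eqref{op}. Every right side will contain the term $\rho(x)=\eps\|x\|_1$ with $\eps>0$, which ensures that $A_r>0$.

\medskip\noindent
1. Write $x=(u,w)$ with $u\in\R^q$ and $w\in\R^{n-q}$, and let $\eps\leqslant1/(7n)$. For every $s\in\{\pm1\}^q$ take the equations
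\begin{gather*}
|s^\top u+w_i-2|\leqslant1+\rho\qquad(p<i\leqslant n-q),\\
|s^\top u+w_i|\leqslant3+\rho,\qquad|s^\top u+1|\leqslant|w_i|+\rho\qquad(1\leqslant i\leqslant p).
\end{gather*}
There are $2^q(n-q+p)$ of them. Since $\max_s|s^\top u+c|=\|u\|_1+|c|$, the set $\X$ is given by
\[
\|u\|_1+|w_i-2|\leqslant1+\rho\quad(i>p),\qquad
\|u\|_1+\bigl||w_i|-2\bigr|\leqslant1+\rho\quad(i\leqslant p).
\]
On $\X$ all coordinates are at most $3+\rho$ in absolute value. Hence $\rho\leqslant(3+\rho)/7$, that is, $\rho\leqslant1/2$. So $\X$ is bounded, $|w_i|\geqslant1/2$ for all $i$, and $w_i>0$ for $i>p$.

This leaves $2^p$ possible sign vectors $\tau$ of $w$. For each of them the conditions read
\[
(1-\eps)\|u\|_1+|\tau_iw_i-2|\leqslant1+\eps\tau^\top w,\qquad\tau_iw_i\geqslant0\qquad(1\leqslant i\leqslant n-q).
\]
They define a convex set with interior point $(0,2\tau)$. Its interior meets exactly $2^q$ orthants. This proves item 1.

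For $p=0$ the matrix $A_c$ does not depend on $\eps$, and all entries of $A_r$ equal $\eps$. Also $A_c$ has rank $n$, because $s^\top u+w_i=0$ for all $s$ and $i$ forces $x=0$. So the ratio of singular values tends to zero with $\eps$.

\medskip\noindent
2. \emph{An auxiliary polytope.}
Put $d=n-k$, $\eta=1/(2k)$ and $\theta=\eta/4$. Write $x=(u,w)$ with $u\in\R^k$ and $w\in\R^d$. For $j=1,\dots,k$ let
\[
V_j=\{\nu\in\mathbb Z:\ 1\leqslant\nu+j\leqslant d\},\qquad V=V_1\cup\dots\cup V_k .
\]
Then $|V_j|=d$ and $|V|\leqslant n-1$. If $d=0$, all these sets are empty. For $\nu\in V$, let $l(\nu)\in\{1,\dots,k\}$ and $i(\nu)\in\{1,\dots,d\}$ be the residues of $\nu$ modulo $k$ and modulo $d$, and put
\[
B_\nu=\{j:\ \nu\in V_j,\ j\ne l(\nu)\}.
\]
The map $\nu\mapsto i(\nu)$ is a bijection from each $V_j$ onto $\{1,\dots,d\}$.

Let $G$ be the following family of at most $2n$ affine functions:
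\begin{align*}
z_j&=1-u_j &&(1\leqslant j\leqslant k),\\
y_0&=1+\theta-\sum_{j=1}^kz_j-\frac\theta n\sum_{i=1}^dw_i,\\
y_i&=w_i-\frac12-\frac\eta2&&(1\leqslant i\leqslant d),\\
h_\nu&=w_{i(\nu)}-\frac12+z_{l(\nu)}-\eta\sum_{j\in B_\nu}z_j&&(\nu\in V).
\end{align*}
For each $j$ define a subfamily $G_j$ with exactly $n$ members. It contains $y_0$ and all $z_l$ with $l\ne j$. For each $\nu\in V_j$ it also contains $h_\nu$ if $l(\nu)\ne j$, and $y_{i(\nu)}$ if $l(\nu)=j$.

The polyhedron $P=\{x:\ g(x)\geqslant0\text{ for all }g\in G\}$ has three properties.
\begin{itemize}
\item[(a)] It is bounded. At each of its points $w>0$, and at most one $u_j$ is nonpositive.
\item[(b)] If $x\in P$ and $u_j\leqslant0$, then $g(x)>0$ for all $g\in G\setminus G_j$.
\item[(c)] For each $j$ there is a point $x^j\geqslant0$ with $u_j=0$ at which all $g\in G$ are positive.
\end{itemize}
For (a), note that $z_j\geqslant0$ and $w_i>1/2$ on $P$. The inequality $y_0\geqslant0$ then bounds all variables and gives $\sum_jz_j\leqslant1+\theta<2$.

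For (b), we have $z_j\geqslant1$, and hence $\sum_{l\ne j}z_l\leqslant\theta$. If $h_\nu\notin G_j$, then $j\notin B_\nu$, and
\[
h_\nu\geqslant h_\nu-y_{i(\nu)}\geqslant\eta/2-\eta\theta>0 .
\]
If $y_i\notin G_j$, take the index $\nu\in V_j$ with $i(\nu)=i$. Then $l(\nu)\ne j$ and $j\in B_\nu$, so
\[
y_i\geqslant y_i-h_\nu\geqslant-\eta/2-\theta+\eta>0 .
\]

For (c), take $z_j=1$, $z_l=\theta/n$ for $l\ne j$, and $w_i=1$ for all $i$. Then $y_0=\theta/n$, the other $y_i$ are positive, and $h_\nu\geqslant1/2-\eta(1+\theta)>0$.

\medskip\noindent
\emph{The pairing.}
Call $(g,j)$ an \emph{incidence} if $g\in G_j$. There are $kn$ incidences. Put $\alpha_g=1-\eta$ if $g$ is one of the $h_\nu$, and $\alpha_g=1$ otherwise, and let
\[
\varphi_{g,j}=g+\alpha_gu_j .
\]
Pair $(z_l,j)$ with $(z_j,l)$. Pair $(h_\nu,j)$ with $(h_{\nu'},l)$, where $l=l(\nu)$ and $\nu'=\nu+j-l$. Since $\nu'+l=\nu+j$, we have $\nu'\in V_l$. Also $l(\nu')=j\ne l$. So $(h_{\nu'},l)$ is an incidence different from $(h_\nu,j)$, and the rule sends it back to $(h_\nu,j)$.

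For two paired incidences $(g,j)$ and $(g',l)$, put $\psi=\varphi_{g,j}+\varphi_{g',l}$. We claim that all coefficients of $\psi$, including the constant term, are nonnegative, and that those of $u_j$ and $u_l$ are zero. For a pair of the first kind, $\psi=2$. For a pair of the second kind, write
\[
h_\nu=w_{i(\nu)}+\Bigl(\frac12-\eta|B_\nu|\Bigr)-u_{l(\nu)}+\eta\sum_{j'\in B_\nu}u_{j'} .
\]
The constant term is positive because $|B_\nu|<k$. Since $j\in B_\nu$ and $l\in B_{\nu'}$, the coefficients of $u_j$ and $u_l$ in $\psi$ both equal $-1+\eta+(1-\eta)=0$. No other variable has a negative coefficient in $h_\nu$ or $h_{\nu'}$. This proves the claim.

The unpaired incidences are the $k$ incidences $(y_0,j)$ and one incidence for each $(\nu,j)$ with $\nu\in V_j$ and $\nu\equiv j\pmod k$. With $c=\nu+j$, the latter correspond to the solutions of $2j\equiv c\pmod k$ with $1\leqslant c\leqslant d$ and $1\leqslant j\leqslant k$. There are $d$ solutions if $k$ is odd and $2\lfloor d/2\rfloor$ if $k$ is even. So at most $n$ incidences are unpaired.

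\medskip\noindent
\emph{The equations.}
With a small $\eps$ and a large $L>0$, both chosen below, take
\begin{align}
|g(x)-L|&\leqslant L+\rho(x)&&\text{for each } g\in G,\label{E1}\\
|\varphi_{g,j}(x)-L|&\leqslant L+\rho(x)&&\text{for each unpaired }(g,j),\label{E2}\\
\tfrac12|\varphi_{g,j}(x)-\varphi_{g',l}(x)|&\leqslant\tfrac12\psi(|x|)+\rho(x)&&\text{for each pair}.\label{E3}
\end{align}
By the claim, these are rows of the form \eqref{op} with $A_r>0$ and $b_r\geqslant0$. Their number is at most $2n+(kn+n)/2=(k+5)n/2$.

One slack of \eqref{E1} is $g+\rho$, and one slack of \eqref{E2} is $\varphi_{g,j}+\rho$. We call the other slacks of these rows, $2L-g+\rho$ and $2L-\varphi_{g,j}+\rho$, \emph{idle}. The slacks of \eqref{E3} are
\[
\varphi_{g,j}(x)+\tfrac12\bigl(\psi(|x|)-\psi(x)\bigr)+\rho(x)
\]
and the same expression with $\varphi_{g',l}$. Thus every incidence $(g,j)$ has its own slack $f_{g,j}$, and
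\begin{equation}
\label{slack}
f_{g,j}(x)\geqslant\varphi_{g,j}(x)+\rho(x).
\end{equation}
Equality holds whenever all coordinates other than $u_j$ are nonnegative.

Put $g^\eps(x)=g(x)+\eps\sum_{i=1}^nx_i$ and
\[
P^\eps=\{x:\ g(x)+\rho(x)\geqslant0\text{ for all }g\in G\}.
\]
Since $P$ is nonempty and bounded, there are constants $c_1,c_2>0$ with $\min_{g\in G}g(x)\leqslant c_1-c_2\|x\|_1$ for all $x$. So the sets $P^\eps$ are compact for $\eps<c_2$, and they decrease to $P$ as $\eps\to0$. For all sufficiently small $\eps$, every $x\in P^\eps$ satisfies:
\begin{itemize}
\item[(a$'$)] $w>0$, and at most one $u_j$ is nonpositive;
\item[(b$'$)] if $u_j\leqslant0$, then $g^\eps(x)>0$ for all $g\in G\setminus G_j$.
\end{itemize}
Indeed, a sequence of violations with $\eps\to0$ would have a limit point in $P$ that violates (a) or (b). Fix such an $\eps<1/4$, so that $\alpha_g-2\eps>0$ for all $g$. Then choose $L$ so large that all idle slacks are positive on $P^\eps$.

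\medskip\noindent
\emph{The solution set.}
We show that $\X$ equals the convex polyhedron $K$ defined by
\begin{equation}
\label{K}
g^\eps(x)\geqslant0\quad(g\in G),\qquad
g^\eps(x)+(\alpha_g-2\eps)u_j\geqslant0\quad(1\leqslant j\leqslant k,\ g\in G_j).
\end{equation}
Let $x\in K$. Since $\|x\|_1\geqslant\sum_ix_i$, the slacks $g+\rho$ are nonnegative. So $x\in P^\eps$, and the idle slacks are positive. Since $\|x\|_1\geqslant\sum_ix_i-2u_j$, inequality \eqref{slack} shows that all $f_{g,j}(x)$ are nonnegative. Hence $x\in\X$.

Conversely, let $x\in\X$. By \eqref{E1}, $x\in P^\eps$. If $x\geqslant0$, then $g^\eps(x)=g(x)+\rho(x)\geqslant0$ for all $g$, and \eqref{K} follows. Otherwise, by (a$'$), one coordinate $u_j$ is negative and all other coordinates are positive. For $g\in G_j$, equality in \eqref{slack} gives
\[
g^\eps(x)+(\alpha_g-2\eps)u_j=f_{g,j}(x)\geqslant0,
\]
and in particular $g^\eps(x)>0$. For $g\notin G_j$ we have $g^\eps(x)>0$ by (b$'$). The inequalities of \eqref{K} with an index $l\ne j$ now hold because $u_l>0$. Hence $x\in K$.

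So $\X=K$ is convex and bounded. At the point $x^j$ from (c), all inequalities \eqref{K} are strict. Thus $x^j$ is an interior point with $u_j=0$, and all $k$ coefficients $u_j$ are insignificant. The coefficients $w_i$ are positive on $\X$ by (a$'$).

Finally, the rows of $A_c$ that come from \eqref{E1} do not depend on $\eps$, and they have rank $n$ because $P$ is nonempty and bounded. They give a fixed positive lower bound for $\sigma_{\min}(A_c)$. The corresponding entries of $A_r$ equal $\eps$. Multiplying \eqref{E2} and \eqref{E3} by a positive number does not change $\X$. Taking first $\eps$ and then this number small makes $\sigma_{\max}(A_r)$ as small as we wish. \qed
\end{proof}

Item 1 with $p=0$ shows that \eqref{B2} is exact for every $q\leqslant n-1$. It also shows that \eqref{B1} is sharp within a factor of $6$ for all powers of two $t\leqslant N\leqslant2^{n/2}$. Indeed, for $t=2^p$ and $N=2^{p+q}$ the ratio of the two sides of \eqref{B1} is $2(n-q+p)/(n+1-p-q)<6$.

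The last assertion of Theorem~\ref{Tex} shows that the convex examples can be chosen to satisfy the hypothesis $\sigma_{\min}(A_c)>\sigma_{\max}(A_r)$ of \cite{EKKS} with any prescribed margin.

\begin{corollary}
Let $m\geqslant n\geqslant2$, and consider the $m\times n$ systems with $A_r>0$ whose solution set is bounded and has nonempty interior.
\begin{enumerate}
\item If $m<2n-2$, then $\X$ is convex if and only if it lies in one closed orthant. For every $m\geqslant2n-2$ this equivalence fails for some system.
\item Let $n\geqslant5$, and let $\kappa(m,n)$ be the largest number of insignificant coefficients among these systems with convex $\X$. Then
\[
\min\Bigl\{n,\ \Bigl\lfloor\frac{2m}n\Bigr\rfloor-5\Bigr\}\leqslant\kappa(m,n)<\frac{2m}n .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Repeating an equation does not change $\X$, so each example is also available for all larger $m$.

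If $\X$ lies in one closed orthant, it is convex by \eqref{op}. If $\X$ is convex and lies in no closed orthant, then some coordinate takes both signs on $\Int\X$ and hence vanishes at an interior point. Now \eqref{B2} with $q=1$ gives $m\geqslant2n-2$. The example is item 1 of Theorem~\ref{Tex} with $p=0$ and $q=1$.

The upper bound on $\kappa$ is item 3 of Theorem~\ref{Tmain}. Let $k$ be the stated lower bound. If $k\geqslant2$, then $(k+5)n/2\leqslant m$, and item 2 of Theorem~\ref{Tex} applies. If $k=1$, then $m\geqslant3n$, and we use the example with $p=0$, $q=1$. If $k\leqslant0$, we use $p=q=0$. \qed
\end{proof}

The restriction $n\geqslant5$ cannot be dropped. For $0<\eps<1$, the $2^{n-1}$ equations $|s^\top x|\leqslant1+\eps\|x\|_1$, with $s\in\{\pm1\}^n$ and $s_1=1$, define the convex set $(1-\eps)\|x\|_1\leqslant1$. All $n$ coefficients are insignificant, and $n\geqslant2m/n$ for $n=2,3,4$.

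\section{Numerical example}

For $n=3$ the threshold is $m=2n-2=4$. Item 1 of Theorem~\ref{Tex} with $p=0$, $q=1$ and $\eps=0.04$ gives
\[
A_c=\left(\begin{array}{rrr}1&1&0\\-1&1&0\\1&0&1\\-1&0&1\end{array}\right),\quad
A_r=0.04\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\\1&1&1\end{pmatrix},\quad
b_c=\begin{pmatrix}2\\2\\2\\2\end{pmatrix},\quad
b_r=\begin{pmatrix}1\\1\\1\\1\end{pmatrix}.
\]
Here $\sigma_{\min}(A_c)=\sqrt2$ and $\sigma_{\max}(A_r)\approx0.139$. The central system $A_cx=b_c$ has the exact solution $(0,2,2)$. The solution set is
\[
\X=\{x:\ 0.96|x_1|+|x_j-2|\leqslant1+0.04(x_2+x_3),\ j=2,3\}.
\]
It is a convex octahedron with vertices
\begin{gather*}
\bigl(\pm\tfrac{29}{24},2,2\bigr),\quad
\bigl(0,\tfrac{75}{23},\tfrac{75}{23}\bigr),\quad
\bigl(0,\tfrac{25}{27},\tfrac{25}{27}\bigr),\\
(0,\,3.16,\,0.84),\quad(0,\,0.84,\,3.16).
\end{gather*}
The coefficient $x_1$ is insignificant. Each of the eight slacks supplies one facet. At each vertex with $x_1=0$ all four equations are tight, as in the proof of \eqref{B2}.

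Convexity here depends on the facets meeting exactly on $H_1$. If $b^r_1$ is reduced to $0.9$, the two points $\bigl(\pm0.01,\ (2.9804\mp0.01)/0.96,\ 2\bigr)$ are solutions at which $f_1^-$ vanishes. At their midpoint $f_1^-=-0.0004$, so the new solution set is not convex.

\section{Conclusion}

For positive radii and bounded solution sets with nonempty interior, convexity forces much of the sign constancy that is used in \cite{EKKS} to obtain it. With fewer than $2n-2$ experiments, no sufficient condition for convexity can admit an insignificant coefficient. With $m$ experiments and $n\geqslant5$, the largest number that any such condition can admit is $\min\{n,2m/n\}$, up to an additive constant. Allowing several convex pieces reduces their number by a factor of at most $2m$ compared with the number of orthants met by the interior.

Several questions remain open. The least number of equations for $k\geqslant2$ insignificant coefficients has been located only within an interval of length $5n/2$. The lower bounds do not cover unbounded solution sets or those without interior points. They also do not restrict the sign of a coefficient whose column is uncertain in only some of the experiments. A bound in terms of the zero pattern of $A_r$ would be a natural next step.

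\begin{thebibliography}{99}

\bibitem{Barnette}
Barnette, D.: The minimum number of vertices of a simple polytope. Israel J. Math. \textbf{10}, 121--125 (1971)

\bibitem{EKKS}
Erokhin, V., Kakaev, V., Kadochnikov, A., Sotnikov, S.: Sufficient conditions for the joined set of solutions of the overdetermined interval system of linear algebraic equations membership to only one orthant. arXiv:2206.09773 (2022)

\bibitem{Harper}
Harper, L.H.: Optimal assignments of numbers to vertices. J. Soc. Indust. Appl. Math. \textbf{12}, 131--135 (1964)

\bibitem{Hart}
Hart, S.: A note on the edges of the $n$-cube. Discrete Math. \textbf{14}, 157--163 (1976)

\bibitem{HlHa}
Hlad\'ik, M., Hartman, D.: Absolute value linear programming. Preprint (2023)

\bibitem{HH}
Hor\'a\v{c}ek, J., Hlad\'ik, M.: Computing enclosures of overdetermined interval linear systems. arXiv:1304.4738 (2013)

\bibitem{HHC}
Hor\'a\v{c}ek, J., Hlad\'ik, M., \v{C}ern\'y, M.: Interval linear algebra and computational complexity. arXiv:1602.00349 (2016)

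\bibitem{Jansson}
Jansson, C.: Calculation of exact bounds for the solution set of linear interval systems. Linear Algebra Appl. \textbf{251}, 321--340 (1997)

\bibitem{OP}
Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. \textbf{6}, 405--409 (1964)

\bibitem{Rohn}
Rohn, J.: On nonconvexity of the solution set of a system of linear interval equations. BIT \textbf{30}, 161--165 (1990). doi:10.1007/BF01932142

\bibitem{Tanaka}
Tanaka, Y.: On convexity of a system of linear interval equations. Econ. J. Hokkaido Univ. \textbf{22}, 159--166 (1993)

\end{thebibliography}
\end{document}
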